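# Faces of the Linearization Cone and Weakest Constraint Qualifications in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Stein and Volk (J Optim Theory Appl, 2023) showed that a weak, a proper and a strong Guignard-type condition are the weakest constraint qualifications for multiobjective problems with finitely many variables and constraints and the componentwise order. We determine the corresponding weakest conditions for $m$ differentiable objectives on a normed space, constraints $G(x)\in C$ with $C$ closed and convex, and any closed convex pointed ordering cone with interior points. They do not depend on the ordering cone. We describe them by faces of the linearization cone: the strong one, where it is not vacuous, in every normed space, and the other two in finite dimensions. For finitely many constraints in $\mathbb R^n$ we list exactly the linearization cones for which the three conditions can differ. In particular, the weak and the proper condition can differ if and only if $2\le m<n$ and $n\ge4$. This answers a question of Stein and Volk.

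**Keywords** Weakest constraint qualification · Ordering cone · Kuhn–Tucker condition · Linearization cone · Faces of convex cones

**Mathematics Subject Classification** 90C29 · 90C46 · 90C48

## 1 Introduction

This paper deals with vector optimization problems

$$\min{}_K\ f(x)\quad\text{s.t.}\quad G(x)\in C. \tag{VOP}$$

Here $E$ and $Z$ are real normed spaces, $C\subseteq Z$ is closed and convex, and $G:E\to Z$. We fix a point $\bar x$ of the feasible set $X=G^{-1}(C)$ at which $G$ is Fréchet differentiable. An *objective* is a map $f:E\to\mathbb R^m$ which is Fréchet differentiable at $\bar x$. The ordering cone $K\subseteq\mathbb R^m$ is closed, convex and pointed, and has interior points. By the *standard setting* we mean the case of Euclidean $E=\mathbb R^n$, finitely many $C^1$ inequality and equality constraints, and $K=\mathbb R^m_+$.

Building on Haeser and Ramos [8], Stein and Volk [16] proved that in the standard setting three conditions, the WMOGCQ, the PMOGCQ and the SMOGCQ, are weakest constraint qualifications. They asked whether the first two coincide, and whether their theorems extend to other ordering cones and to infinite dimensions. We settle the first question, and we settle the second for VOP. The main results are these.

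- The three weakest constraint qualifications for VOP are determined, and none of them depends on $K$ (Theorems 5.1–5.3).
- In the standard setting with a pointed linearization cone, each of them says that *all faces of dimension at most $m$ of the linearization cone lie in the tangent cone*. Theorem 4.1 gives facial descriptions for every linearization cone in $\mathbb R^n$. Theorem 5.3 gives one for the strong condition, where it is not vacuous, in every normed space.
- For $E=\mathbb R^n$ and $m\ge2$, the proper condition forces the linearization cone to be polyhedral. Thus [16, Th. 5.2b] has no counterpart for other linearization cones.
- In the standard setting, the WMOGCQ and the PMOGCQ coincide for all constraint systems exactly when $m=1$, $m\ge n$ or $(n,m)=(3,2)$ (Corollary 5.1). The last pair is the one for which a separating example was sought in [16].

Section 2 fixes the notions and recalls earlier work. Section 3 provides tools from convex geometry. In Sect. 4 we define three constraint qualifications, describe them by faces and compare them. Section 5 proves that they are the weakest ones, and Sect. 6 discusses the limits of the results.

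## 2 Preliminaries

### 2.1 Tangent and Linearization Cones

We write $\mathbb R_+=[0,\infty)$ and $\operatorname{cone}Q=\{0\}\cup\mathbb R_+Q$. If $Q\subseteq\mathbb R^m\setminus\{0\}$ is compact, then $\operatorname{cone}Q$ is closed. The symbols cl and cl$^*$ denote norm and weak\* closure.

Let $\mathcal A$ be the space of bounded linear maps $A:E\to\mathbb R^m$. The components of $A$ belong to $E^*$, so $A$ also acts, weak\* continuously, on the bidual $E^{**}$. With $\hat x=(x-\bar x)/\|x-\bar x\|$ put

$$D=\bigcap_{\rho>0}\operatorname{cl}^*\{\hat x\mid x\in X,\ 0<\|x-\bar x\|\le\rho\}\subseteq E^{**},\qquad T=\operatorname{cone}D .$$

Passing to the bidual is the usual way to obtain compactness without reflexivity. The set $D$ is bounded and weak\* compact. Since every sequence $(\hat x_k)$ has a weak\* cluster point, each objective with $f'(\bar x)=A$ satisfies

$$AD=\Big\{y\ \Big|\ \exists\,x_k\in X\setminus\{\bar x\}:\ x_k\to\bar x,\ \frac{f(x_k)-f(\bar x)}{\|x_k-\bar x\|}\to y\Big\}. \tag{1}$$

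The multiplier cone and the linearization cone are

$$H=\{\mu\circ G'(\bar x)\mid \mu\in Z^*,\ \langle\mu,z-G(\bar x)\rangle\le0\ \forall z\in C\},$$
$$L=\{d\in E^{**}\mid\langle v,d\rangle\le0\ \forall v\in H\}.$$

For $v\in H$ and $x\in X$ we have $\langle v,x-\bar x\rangle\le o(\|x-\bar x\|)$. Hence $T\subseteq L$. By the separation theorem, every $\lambda\in\mathbb R^m$ satisfies

$$-A^*\lambda\in\operatorname{cl}H\iff\lambda^\top y\ge0\quad\forall y\in AL. \tag{2}$$

For $E=\mathbb R^n$, the cone $T$ is the usual tangent cone and $D$ is the set of its unit vectors. In the standard setting $H$ is finitely generated, hence closed, and $L$ is the usual polyhedral linearization cone.

### 2.2 Optimality Notions

**Definition 2.1** For an objective $f$, the point $\bar x$ is called

(a) *local weak Pareto optimal* ($\bar x\in LWPO(f)$) if no $x\in X$ near $\bar x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}K$,

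(b) *local Pareto optimal* ($\bar x\in LPO(f)$) if no $x\in X$ near $\bar x$ satisfies $f(x)-f(\bar x)\in-K\setminus\{0\}$,

(c) *local Ishizuka–Tuan proper Pareto optimal* ($\bar x\in LITPO(f)$) if $\bar x\in LPO(f)$ and $f'(\bar x)T\cap(-K)=\{0\}$,

(d) *strict local Pareto optimal of order one* ($\bar x\in StrLPO(f)$) if there is $\alpha>0$ with $\operatorname{dist}(f(x)-f(\bar x),-K)\ge\alpha\|x-\bar x\|$ for all $x\in X$ near $\bar x$.

In the standard setting these are the notions used in [16]. For parts c and d see also [9] and [10].

### 2.3 Notions of Kuhn–Tucker Points

Let $K^*=\{\lambda\mid\lambda^\top k\ge0\ \forall k\in K\}$. Fix $e\in\operatorname{int}K$ and $\kappa\in\operatorname{int}K^*$ with $\kappa^\top e=1$. The sets

$$K_1=\{k\in K\mid\kappa^\top k=1\},\qquad\Lambda=\{\lambda\in K^*\mid\lambda^\top e=1\}$$

are compact convex bases of $K$ and $K^*$, of dimension $m-1$.

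**Definition 2.2** For an objective with $f'(\bar x)=A$, the point $\bar x$ is called

(a) a *weak Kuhn–Tucker point* if $0\in A^*\Lambda+H$,

(b) a *proper Kuhn–Tucker point* if $0\in A^*(\operatorname{int}K^*)+H$,

(c) a *strong Kuhn–Tucker point* if $A^*K^*+H=E^*$.

Writing $-A^*\kappa$ as an element of $A^*K^*+H$ shows that (c) implies (b), and scaling shows that (b) implies (a). In the standard setting these notions agree with those of [16]. For part c this follows from [16, Prop. 2.2c] by taking polars.

### 2.4 Known Weakest Constraint Qualifications

For $m=1$, Gould and Tolle proved that Guignard's condition is the weakest constraint qualification, in $\mathbb R^n$ [6] and in reflexive Banach spaces [7] (see also [3]). Sharp local minimizers in $\mathbb R^n$ are treated in [17]. In the standard setting, the three conditions of [16] require the following implications for all $A\in\mathcal A$:

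$$\begin{aligned}
&\text{WMOGCQ:}&AT\cap(-\operatorname{int}K)=\emptyset\ &\Rightarrow\ AL\cap(-\operatorname{int}K)=\emptyset,\\
&\text{PMOGCQ:}&AT\cap(-K)=\{0\}\ &\Rightarrow\ AL\cap(-K)=\{0\},\\
&\text{SMOGCQ:}&T\cap A^{-1}(-K)=\{0\}\ &\Rightarrow\ L\cap A^{-1}(-K)=\{0\}.
\end{aligned}$$

The first is due to [8]. By [16, Th. 5.1–5.3], they are necessary and sufficient for $\bar x$ to be a weak, proper and strong Kuhn–Tucker point of every continuously differentiable objective with $\bar x\in LPO(f)$, $\bar x\in LITPO(f)$ and $\bar x\in StrLPO(f)$, respectively.

## 3 Ordering Cones, Faces and Linear Images

### 3.1 Positioning the Ordering Cone

The next lemma is the reason why the shape of $K$ will not matter.

**Lemma 3.1** *Let $y\in\mathbb R^m\setminus\{0\}$.*

*(a) If $Y\ni0$ is a closed cone with $y\notin Y$, then some invertible matrix $R$ satisfies $Ry=-e$ and $RY\cap(-K)=\{0\}$.*

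*(b) If $\nu\ne0$ and $\nu^\top y=0$, then some invertible matrix $R$ satisfies $\{z\mid\nu^\top z\ge0,\ Rz\in-K\}=\mathbb R_+y$.*

*Proof* In part a we may assume $y=-e$ after a change of coordinates. The matrix $e\kappa^\top$ is a projection, so $U_t=e\kappa^\top+t(I-e\kappa^\top)$ is invertible for $t>0$. For $k\in K_1$ we have $U_t(-k)=-e-t(k-e)$, which tends to $-e\notin Y$ uniformly in $k$ as $t\searrow0$. Hence $R=U_t^{-1}$ works for small $t$.

In part b we have $m\ge2$. Let $k_0$ be a point of largest Euclidean norm in $K_1$, and put $\kappa_0=\|k_0\|^2\kappa-k_0$. For $k\in K_1$ we get $\kappa_0^\top k=\|k_0\|^2-k_0^\top k\ge0$, with equality exactly for $k=k_0$. In particular $\kappa_0\ne0$. Let $R$ map $\nu^\perp$ isomorphically onto $\kappa_0^\perp$ with $Ry=-k_0$, and put $R\nu=(\|\nu\|^2/\|\kappa_0\|^2)\kappa_0$. Then $\kappa_0^\top Rz=\nu^\top z$ for all $z$. Therefore $\nu^\top z\ge0$ and $Rz\in-K$ hold together exactly when $-Rz\in\mathbb R_+k_0$. □

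### 3.2 Skeletons of Convex Cones

In this subsection $H\subseteq E^*$ may be any convex cone containing $0$, and $L\subseteq E^{**}$ is its polar. The results thus apply to every closed convex cone $L\subseteq\mathbb R^n$. Put $\operatorname{lin}L=L\cap(-L)$ and, for $d\in L$,

$$V(d)=\{w\in E^{**}\mid d\pm tw\in L\text{ for some }t>0\}.$$

This is the linear span of the smallest face of $L$ containing $d$. It contains $d$ and $\operatorname{lin}L$, and it equals $\operatorname{lin}L$ for $d\in\operatorname{lin}L$.

**Definition 3.1** The *$k$-skeleton* of $L$ is $\operatorname{sk}_kL=\{d\in L\mid\dim V(d)\le k\}$.

It is the possibly empty union of the faces of dimension at most $k$. It is invariant under positive scaling and under translations by $\operatorname{lin}L$.

The principle that projections detect low-dimensional faces is known from convex geometry; see Asplund [1] and Barov, Cobb and Dijkstra [2]. We need a version for cones which may contain lines and have infinite dimension. Its proof adapts the argument behind Bauer's characterization of extreme points [14, Sect. 1]. It uses the fact that, in a locally convex space, each point of the closed convex hull of a compact set is the barycenter of a Radon probability measure on that set [14, Prop. 1.2].

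**Lemma 3.2** *Let $Q\subseteq L\setminus\{0\}$ be bounded and weak\* compact, and let $d\in\operatorname{sk}_mL\setminus\operatorname{cone}Q$. Then some $A\in\mathcal A$ satisfies $0\notin AQ$ and $Ad\notin\operatorname{cone}(AQ)$.*

*Proof* Since $E^*$ separates the points of $E^{**}$, every linear functional on the finite-dimensional space $V(d)$ is induced by an element of $E^*$. As $d\ne0$ and $\dim V(d)\le m$, there is a bounded linear map $B:E\to\mathbb R^{m-1}$ whose extension to $E^{**}$ satisfies $V(d)\cap\ker B=\mathbb Rd$. Put $Q_0=Q\cap\ker B$ and $Q_1=\operatorname{cl}^*\operatorname{conv}Q_0$.

We claim that $Q_1\cap\mathbb R_+d=\emptyset$. Otherwise some $td$ with $t\ge0$ is the barycenter of a Radon probability measure $\tau$ on $Q_0$. For a Borel set $S\subseteq Q_0$ define $d_S\in E^{**}$ by

$$\langle v,d_S\rangle=\int_S\langle v,q\rangle\,d\tau(q),\qquad v\in E^*.$$

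Then $d_S\in L\cap\ker B$ and $td-d_S=d_{Q_0\setminus S}\in L$. Hence $(1+t)d\pm d_S\in L$, which gives $d_S\in V(d)\cap\ker B=\mathbb Rd$.

Now let $v\in E^*$ satisfy $\langle v,d\rangle=0$. The continuous function $\langle v,\cdot\rangle$ has integral zero over every Borel set, so it vanishes on $\operatorname{supp}\tau$. As this holds for all such $v$,

$$\operatorname{supp}\tau\subseteq Q\cap\mathbb Rd\subseteq\{sd\mid s<0\}.$$

This contradicts $t\ge0$ and proves the claim.

Strict separation of the weak\* compact convex set $Q_1$ from the ray $\mathbb R_+d$ yields $v\in E^*$ with $\sup_{Q_1}v<0\le\langle v,d\rangle$. Since $Q_1$ is bounded, a small perturbation makes $\langle v,d\rangle$ positive. If $Q_1$ is empty, take any $v$ with $\langle v,d\rangle>0$. Put $A=(B,v)$, so that $Ad\ne0$. A point $q\in Q$ with $Aq\in\mathbb R_+Ad$ would lie in $Q_0$ and satisfy $\langle v,q\rangle\ge0$, which is impossible. □

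**Definition 3.2** The cone $H$ is *solid in codimension* $\ell\in\mathbb N_0$ if $N=H-H$ is a closed subspace of codimension $\ell$ in $E^*$ and $H$ has an interior point relative to $N$.

In this case $\operatorname{lin}L=N^\perp$ has dimension $\ell$. For $E=\mathbb R^n$, every $H$ is solid in codimension $\dim\operatorname{lin}L$. Part b of the next lemma is a variant of the theorem of Dubins [5] and Klee [11]; see also [4].

**Lemma 3.3** *Let $H$ be solid in finite codimension, and let $A\in\mathcal A$ be injective on $\operatorname{lin}L$.*

*(a) The set $A^*(\operatorname{int}K^*)+H$ has interior points.*

*(b) For each $d\in L$ there is $u\in L$ such that $Au=Ad$ and $A$ is injective on $V(u)$. In particular $u\in\operatorname{sk}_mL$.*

*Proof* The closed subspace $A^*\mathbb R^m+N$ has the annihilator $\ker A\cap\operatorname{lin}L=\{0\}$, so it equals $E^*$. By the open mapping theorem, $(\lambda,v)\mapsto A^*\lambda+v$ is an open map from $\mathbb R^m\times N$ onto $E^*$. This proves part a. It also yields $c>0$ with

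$$\|w\|\le c\,(\|Aw\|+\|w|_N\|)\qquad\forall w\in E^{**}.$$

Let $H$ contain the closed ball in $N$ with center $v_0$ and radius $\delta>0$. Then $\beta(w):=-\langle v_0,w\rangle\ge\delta\|w|_N\|$ for all $w\in L$. On the fibre $\Phi=\{w\in L\mid Aw=Ad\}$ the sublevel sets of $\beta$ are therefore bounded, hence weak\* compact. So the minimizers of $\beta$ form a nonempty weak\* compact face of $\Phi$. By the Krein–Milman theorem this face contains an extreme point $u$ of $\Phi$. For $w\in V(u)\cap\ker A$ we have $u\pm tw\in\Phi$ with some $t>0$, and thus $w=0$. □

## 4 Constraint Qualifications

### 4.1 Definitions

We call $\bar x$ *$m$-admissible* if some $A\in\mathcal A$ satisfies $0\notin AD$ and $AT\ne\mathbb R^m$. Lemma 5.1d will show that this means $\bar x\in StrLPO(f)$ for at least one objective.

**Definition 4.1** At $\bar x$ we consider the following conditions, where bd is the boundary in $\mathbb R^m$.

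(W$_m$) $H$ is norm closed, and $AL\subseteq\operatorname{cl}(AT)$ for all $A\in\mathcal A$.

(P$_m$) Condition (W$_m$) holds, and $\operatorname{bd}(AL)\subseteq AT$ for all $A\in\mathcal A$.

(S$_m$) If $\bar x$ is $m$-admissible, then $H$ is solid in codimension less than $m$ and $\operatorname{sk}_mL\subseteq T$.

None of them involves $K$. The boundary of a convex cone in $\mathbb R$ lies in $\{0\}$, so (P$_1$) and (W$_1$) coincide.

### 4.2 Facial Descriptions in Finite Dimensions

For the rest of this section let $E=\mathbb R^n$, and put

$$r=\dim L,\qquad\ell=\dim\operatorname{lin}L .$$

**Theorem 4.1**

*(a) Condition (W$_m$) holds if and only if $H$ is closed and*

$$\operatorname{sk}_{m+\dim M}L\subseteq\operatorname{cl}(T+M)\quad\text{for every subspace }M\subseteq\operatorname{lin}L. \tag{3}$$

*(b) For $m\ge2$, condition (P$_m$) holds if and only if (W$_m$) holds, $L$ is polyhedral, and*

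$$\operatorname{sk}_{m-1+\dim M}L\subseteq T+M\quad\text{for every subspace }M\subseteq\operatorname{lin}L. \tag{4}$$

*(c) For $\ell\le m$, condition (S$_m$) is equivalent to $\operatorname{sk}_mL\subseteq T$. For $\ell>m$, it holds if and only if $\bar x$ is not $m$-admissible.*

*Proof* For a subspace $M\subseteq\operatorname{lin}L$ put $L_M=L\cap M^\perp$. Then $L=L_M+M$. For $d\in L_M$, the space $V(d)$ is the direct sum of $M$ and the corresponding space formed with $L_M$.

Given $A\in\mathcal A$, choose $M=\ker A\cap\operatorname{lin}L$. Then $A$ is injective on $\operatorname{lin}L_M$. By Lemma 3.3b, applied to $L_M$, every $y\in AL$ has a representation

$$y=Au,\qquad u\in L,\qquad\dim V(u)=\dim AV(u)+\dim M. \tag{5}$$

For part a, assume (3). The vector $u$ in (5) then lies in $\operatorname{cl}(T+M)$. Since $AM=\{0\}$, we get $y\in\operatorname{cl}(AT)$.

Conversely, let $d$ violate (3) for some $M$. Both sides of (3) are invariant under translations by $M$, so we may assume $d\in M^\perp$. Then $d\in\operatorname{sk}_mL_M$. Apply Lemma 3.2 to $L_M$ and the set $Q$ of unit vectors in $\operatorname{cl}(T+M)\cap M^\perp$. Let $A$ be the resulting map and $\Pi$ the orthogonal projection onto $M^\perp$. The closed set $\operatorname{cone}(AQ)$ contains $A\Pi T$ but not $A\Pi d$. Hence $A\Pi$ violates (W$_m$).

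For part b, assume (P$_m$). Then $\operatorname{bd}(AL)\subseteq AT\subseteq AL$, so every $AL$ is closed. By Mirkil's theorem [12], a closed convex cone in $\mathbb R^n$ whose two-dimensional projections are all closed is polyhedral. As $m\ge2$, this applies to $L$.

Now let $M\subseteq\operatorname{lin}L$ and $d\in\operatorname{sk}_{m-1+\dim M}L$. Describe $L$ by finitely many inequalities $a_i^\top x\le0$, and let $v$ be the sum of the $a_i$ with $a_i^\top d=0$. Then $v^\top x\le0$ on $L$, and $d\in L\cap v^\perp\subseteq V(d)$. Choose a linear map $B:\mathbb R^n\to\mathbb R^{m-1}$ with $V(d)\cap\ker B=M$, and put $A=(B,v^\top)$. The last coordinate is nonpositive on $AL$ and vanishes at $Ad$, so $Ad\in\operatorname{bd}(AL)$. Thus $Ad=Ad'$ for some $d'\in T$. From $v^\top d'=0$ we get $d'\in V(d)$, and then $B(d-d')=0$ gives $d-d'\in M$. This proves (4).

Conversely, let $L$ be polyhedral and assume (4). Each $AL$ is closed, so every $y\in\operatorname{bd}(AL)$ has a representation (5). The cone $L$ contains a neighbourhood of $u$ relative to $V(u)$. Hence $AV(u)=\mathbb R^m$ would make $y$ an interior point of $AL$. It follows that $\dim V(u)\le m-1+\dim M$. So $u\in T+M$ and $y\in AT$.

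For part c, first note that $\bar x$ is not $m$-admissible if $T$ contains an $m$-dimensional subspace, because every $A$ with $0\notin AD$ is injective on that subspace. Suppose that $\operatorname{sk}_mL\subseteq T$. For $\ell<m$, condition (S$_m$) then holds by definition. For $\ell=m$ it holds since $\operatorname{lin}L\subseteq T$. If $\operatorname{sk}_mL\not\subseteq T$, then Lemma 3.2 with $Q=D$ shows that $\bar x$ is $m$-admissible, so (S$_m$) fails. The assertion for $\ell>m$ is immediate from Definition 4.1. □

**Corollary 4.1** *Consider the standard setting.*

*(a) If $\ell=0$, each of (W$_m$), (P$_m$) and (S$_m$) is equivalent to $\operatorname{sk}_mL\subseteq T$.*

*(b) If $r\le m$, each of them is equivalent to the Abadie condition $T=L$.*

*Proof* In part a only $M=\{0\}$ occurs in Theorem 4.1. In part b we have $\operatorname{sk}_mL=L$ and $\ell\le m$. □

Part b was shown in [16, Th. 4.5a] under the stronger assumption $n\le m$.

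**Example 4.1** Let $E$ be the space of symmetric $k\times k$ matrices and $1\le s<k$. Require that $x$ be positive semidefinite and that the sum of its principal minors of order $s+1$ be nonpositive. At $\bar x=0$, the cone $L=-H$ is the semidefinite cone, and $T=X$ consists of its elements of rank at most $s$. A matrix $d\in L$ of rank $j$ has $\dim V(d)=j(j+1)/2$, cf. [13]. So (W$_m$) and (S$_m$) hold exactly for $m<(s+1)(s+2)/2$, while (P$_m$) fails for all $m\ge2$.

### 4.3 Relations Between the Constraint Qualifications

**Theorem 4.2** *Let $L\subseteq\mathbb R^n$ be a polyhedral convex cone. Consider all constraint systems in the standard setting whose linearization cone at $\bar x$ is $L$.*

*(a) One of them satisfies (W$_m$) but not (P$_m$) if and only if $\ell\ge2$ and*

$$m\ge3,\ \ r>m\qquad\text{or}\qquad m=2,\ \ r>\max\{\ell,3\}. \tag{6}$$

*(b) One of them satisfies (S$_m$) but not (W$_m$) if and only if $\ell\ge1$ and $r>m$.*

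*In both cases the constraints can be chosen polynomial.*

*Proof* We first show that (W$_m$) implies (P$_m$) in the cases excluded in part a. For $m=1$ and for $r\le m$ this has already been seen. In the other cases we verify (4). Let $d\in\operatorname{sk}_{m-1+\dim M}L$.

If $\dim M\le1$, then $d\in\operatorname{sk}_mL\subseteq T$ by (3). This settles the case $\ell\le1$. There remains the case $m=2$, $r\le\max\{\ell,3\}$, $\dim M\ge2$. Here $\dim M\ge\dim V(d)-1\ge\ell-1$, and therefore $\dim M\ge r-1$. So $T+M$ is the sum of $M$ and a cone in a complementary space of dimension at most one. It is thus closed, and (3) gives $d\in T+M$.

Now let $\ell\ge2$ and (6) hold. Put

$$k=\max\{\ell,m+1\},\qquad j=k-m+1 .$$

The assumptions give $\ell\le k\le r$, $2\le j\le\ell$, $j<k$ and $j\le r-2$. Choose a subspace $M\subseteq\operatorname{lin}L$ of dimension $j$. The cone $L$ has faces of all dimensions from $\ell$ to $r$. Take a relative interior point of a $k$-dimensional face which is not in $M$, project it onto $M^\perp$ and normalize it. This yields a unit vector $u\in L\cap M^\perp$ with $\dim V(u)=k$.

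The set $\operatorname{sk}_mL$ is a finite union of faces, hence closed, and it does not contain $u$. Nor does it contain $-u$, since $-u\in L$ implies $V(-u)=\operatorname{lin}L=V(u)$. Choose $\varepsilon>0$ such that the balls of radius $\varepsilon$ around $\pm u$ miss $\operatorname{sk}_mL$.

Write $x=s(x)u+w(x)+z(x)$ with $s(x)\in\mathbb R$, $z(x)\in M$ and $w(x)\perp M+\mathbb Ru$. Define

$$\Omega=\{x\mid\ \|w(x)\|\,\|x\|<\varepsilon s(x)^2\},\qquad X=L\setminus\Omega,\qquad\bar x=0 .$$

We describe $X$ by linear inequalities for $L$ and the inequality $\varepsilon^2s(x)^4-\|w(x)\|^2\|x\|^2\le0$. The last one has zero gradient at $0$, so the linearization cone is $L$. Since $X$ is a closed cone, $T=X$. From $\|x\|\ge|s(x)|$ we obtain

$$s(x)\ne0\quad\text{and}\quad\|w(x)\|<\varepsilon|s(x)|\qquad\forall x\in\Omega. \tag{7}$$

We check (3) for each subspace $M'\subseteq\operatorname{lin}L$.

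*Case 1: $M'=\{0\}$.* For $x\in\Omega\cap\operatorname{sk}_mL$, the vector $(x-z(x))/|s(x)|$ would lie in $\operatorname{sk}_mL$ and, by (7), within distance $\varepsilon$ of $u$ or $-u$. This is impossible, so $\operatorname{sk}_mL\subseteq T$.

*Case 2: $M'$ contains some $v\ne0$.* The points $x\in L$ with $w(x)\ne0$ are dense in $L$, because $\dim(M+\mathbb Ru)<r$. Take such a point and suppose that $x+\mathbb Rv\subseteq\Omega$. By (7), $s$ has no zero on this line, so $s(v)=0$. Again by (7), $w$ is bounded on the line, so $w(v)=0$. Then $\|x+tv\|<\varepsilon s(x)^2/\|w(x)\|$ for all $t\in\mathbb R$, which is false. Hence the line, which lies in $L$, meets $T$. This shows $L\subseteq\operatorname{cl}(T+M')$.

Thus (W$_m$) holds. On the other hand, $u\in\operatorname{sk}_{m-1+\dim M}L$, while $u+M\subseteq\Omega$ gives $u\notin T+M$. So (4) and (P$_m$) fail.

In part b, necessity follows from Corollary 4.1. Let $\ell\ge1$, $r>m$ and $\bar x=0$.

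If $\ell\le m$, take $X=\operatorname{sk}_mL$. Then $T=X$, and (S$_m$) holds by Theorem 4.1c. For $M=\operatorname{lin}L$ we have $\operatorname{cl}(T+M)=\operatorname{sk}_mL$. Since $L$ has a face of dimension $m+1$, condition (3) fails.

If $\ell>m$, let $X$ be an $m$-dimensional subspace of $\operatorname{lin}L$. Then $\bar x$ is not $m$-admissible, so (S$_m$) holds. For $0\ne v\in\operatorname{lin}L\cap X^\perp$, the map $A=ev^\top$ violates (W$_m$).

In both cases $X$ is the intersection of $L$ with a finite union of subspaces $F_i$. It is described by linear inequalities for $L$ and the polynomial inequality $\prod_i\operatorname{dist}(x,F_i)^2\le0$, whose gradient vanishes at $0$. □

## 5 Weakest Constraint Qualifications

We return to an arbitrary normed space $E$. The first step is to determine which derivatives occur at optimal points. The construction in part b follows [15, Th. 6.11], [8, Th. 3.1] and [16, Lemma 5.2]. In the standard setting, part c is due to [10].

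**Lemma 5.1** *Let $A\in\mathcal A$, and let $f$ denote an objective with $f'(\bar x)=A$.*

*(a) If $\bar x\in LWPO(f)$, then $AT\cap(-\operatorname{int}K)=\emptyset$.*

*(b) If $AT\cap(-K)=\{0\}$, then $f$ can be chosen with $\bar x\in LITPO(f)$.*

*(c) We have $\bar x\in StrLPO(f)$ if and only if $A\in\mathcal O:=\{A'\in\mathcal A\mid A'D\cap(-K)=\emptyset\}$.*

*(d) The set $\mathcal O$ is open. It is nonempty if and only if $\bar x$ is $m$-admissible.*

*Proof* Part a follows from (1). So does part c, since the quotients in (1) are bounded near $\bar x$ and hence have convergent subsequences.

For part b put $\sigma(y)=\max_{\lambda\in\Lambda}\lambda^\top y$. Then $-K=\{\sigma\le0\}$ and $\sigma(y+te)=\sigma(y)+t$. The function

$$\omega(\rho)=\sup\big(\{0\}\cup\{-\sigma(A\hat x)\mid x\in X,\ 0<\|x-\bar x\|\le\rho\}\big)$$

is bounded and nondecreasing. Since $\sigma\ge0$ on $AD$, formula (1) gives $\omega(\rho)\to0$ for $\rho\searrow0$. The average $\omega_1(\rho)=\int_1^2\omega(t\rho)\,dt$ is continuous and nondecreasing, with $\omega_1\ge\omega$ and $\omega_1(0)=0$. Thus

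$$\eta(\rho)=\rho^2+\int_0^{2\rho}\omega_1(t)\,dt$$

is $C^1$, with $\eta(0)=\eta'(0)=0$ and $\eta(\rho)\ge\rho^2+\rho\,\omega(\rho)$. Put

$$f(x)=A(x-\bar x)+\eta(\|x-\bar x\|)\,e. \tag{8}$$

Then $f'(\bar x)=A$, and $\sigma(f(x)-f(\bar x))\ge\|x-\bar x\|^2$ on $X$. So $\bar x\in LPO(f)$, and therefore $\bar x\in LITPO(f)$.

In part d, openness holds since $D$ is bounded and $AD$ is compact. Any $A\in\mathcal O$ satisfies $0\notin AD$ and $-e\notin AT$. Conversely, let $0\notin AD$ and $AT\ne\mathbb R^m$. Then $AT$ is closed, and Lemma 3.1a yields an invertible $R$ with $RA\in\mathcal O$. □

**Theorem 5.1** *Each of the following statements is equivalent to (W$_m$).*

*(a) $\bar x$ is a weak Kuhn–Tucker point of every objective with $\bar x\in LWPO(f)$.*

*(b) $\bar x$ is a weak Kuhn–Tucker point of every objective with $\bar x\in LPO(f)$.*

*(c) $\bar x$ is a weak Kuhn–Tucker point of every objective with $\bar x\in LITPO(f)$.*

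*Proof* Assume (W$_m$), and let $\bar x\in LWPO(f)$ and $A=f'(\bar x)$. By Lemma 5.1a, the convex cone $AL\subseteq\operatorname{cl}(AT)$ misses $-\operatorname{int}K$. Separation gives $\lambda\in\Lambda$ which is nonnegative on $AL$. By (2), $-A^*\lambda\in H$. This proves (a). Clearly (a) implies (b), and (b) implies (c).

Assume (c). For $v\in\operatorname{cl}H$, the map $A=-\langle v,\cdot\rangle e$ satisfies $AT\subseteq\mathbb R_+e$. Lemma 5.1b and (c) give $0\in A^*\Lambda+H=-v+H$. So $H$ is closed.

Suppose that some $A\in\mathcal A$ admits a point $y\in AL\setminus\operatorname{cl}(AT)$. Lemma 3.1a provides $R$ with $Ry=-e$ and $RAT\cap(-K)=\{0\}$. By Lemma 5.1b, (c) and (2), some $\lambda\in\Lambda$ is nonnegative on $RAL$. This contradicts $\lambda^\top Ry=-1$. □

**Theorem 5.2** *The point $\bar x$ is a proper Kuhn–Tucker point of every objective with $\bar x\in LITPO(f)$ if and only if (P$_m$) holds.*

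*Proof* Assume (P$_m$), and let $\bar x\in LITPO(f)$ and $A=f'(\bar x)$. The closed convex cone $Y=\operatorname{cl}(AL)=\operatorname{cl}(AT)$ misses $-\operatorname{int}K$. Hence $\operatorname{int}Y$ misses $-K$, and

$$Y\cap(-K)\subseteq\operatorname{bd}(AL)\cap(-K)\subseteq AT\cap(-K)=\{0\}.$$

Strict separation of $Y$ from the compact set $-K_1$ gives $\lambda\in\operatorname{int}K^*$ which is nonnegative on $Y$. By (2), $-A^*\lambda\in H$.

Conversely, the stated property implies (W$_m$) by Theorem 5.1c. Suppose that some $A\in\mathcal A$ admits a point $y\in\operatorname{bd}(AL)\setminus AT$. Then $y\ne0$, and there is $\nu\ne0$ which is nonnegative on $AL$ and satisfies $\nu^\top y=0$. Choose $R$ by Lemma 3.1b. From $AT\cap\mathbb R_+y=\{0\}$ we get $RAT\cap(-K)=\{0\}$. By Lemma 5.1b, the assumption and (2), some $\lambda\in\operatorname{int}K^*$ is nonnegative on $RAL$, and hence on its closure. This contradicts $Ry\in-K\setminus\{0\}$. □

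**Remark 5.1** Let $E=\mathbb R^n$ and $m\ge2$, and let $L$ be nonpolyhedral. By Theorems 4.1b and 5.2, there is always an objective with $\bar x\in LITPO(f)$ for which $\bar x$ is not a proper Kuhn–Tucker point. This is so even if $T=L$ and $H$ is closed. In particular, the PMOGCQ as stated in Sect. 2.4 is not sufficient for general constraints $G(x)\in C$.

**Theorem 5.3** *Each of the following statements is equivalent to (S$_m$).*

*(a) $\bar x$ is a weak Kuhn–Tucker point of every objective with $\bar x\in StrLPO(f)$.*

*(b) $\bar x$ is a proper Kuhn–Tucker point of every objective with $\bar x\in StrLPO(f)$.*

*(c) $\bar x$ is a strong Kuhn–Tucker point of every objective with $\bar x\in StrLPO(f)$.*

*Thus, if $\bar x\in StrLPO(f)$ for at least one objective, they hold exactly when $H$ is solid in codimension less than $m$ and $\operatorname{sk}_mL\subseteq T$.*

*Proof* If $\mathcal O=\emptyset$, then (a)–(c) and (S$_m$) are all true by Lemma 5.1c,d. So let $\mathcal O\ne\emptyset$, which implies $0\notin D$. Clearly (c) implies (b), and (b) implies (a). For $A\in\mathcal O$ and $v\in E^*$ put $A_v=A-\langle v,\cdot\rangle e$. There is a ball $\mathbb B\subseteq E^*$ around $0$, depending on $A$, with $A_v\in\mathcal O$ for all $v\in\mathbb B$.

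Assume (a), and let $A\in\mathcal O$. We apply (a) to the linear objectives $A_v$. Since $A_v^*\lambda=A^*\lambda-v$ for $\lambda\in\Lambda$, we obtain

$$\mathbb B\subseteq A^*\Lambda+H. \tag{9}$$

This proves (c).

We next derive (S$_m$) from (a). Let $N=H-H$, and let $q:E^*\to E^*/N$ be the algebraic quotient map. By (9), $q(\mathbb B)\subseteq q(A^*\Lambda)$. The left side spans $E^*/N$. The right side contains $0$ and has affine dimension at most $m-1$. So $\dim E^*/N<m$. The right side is also bounded in this finite-dimensional space. Hence $q$ is continuous and $N$ is closed.

Moreover, (9) gives $\mathbb B\cap N\subseteq(A^*\Lambda\cap N)+H$. The set $A^*\Lambda\cap N$ is a bounded subset of a finite-dimensional subspace of $N$. It therefore lies in the convex hull of finitely many points $v_i-v_i'$ with $v_i,v_i'\in H$. With $v_0=\sum_iv_i'$ it follows that $v_0+(\mathbb B\cap N)\subseteq H$. Thus $H$ is solid in codimension less than $m$.

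Suppose that $d\in\operatorname{sk}_mL\setminus T$. Lemma 3.2 with $Q=D$ gives $A\in\mathcal A$ with $0\notin AD$ and $Ad\notin AT$. The cone $AT$ is closed, so Lemma 3.1a yields $R$ with $RA\in\mathcal O$ and $RAd=-e$. By (a) and (2), some $\lambda\in\Lambda$ satisfies $0\le\lambda^\top RAd=-1$. This contradiction completes the proof of (S$_m$).

Finally, assume (S$_m$). Since $\dim\operatorname{lin}L<m$, we have $\operatorname{lin}L\subseteq\operatorname{sk}_mL\subseteq T$. Hence every element of $\mathcal O$ is injective on $\operatorname{lin}L$. Suppose that (a) fails for an objective with derivative $A\in\mathcal O$. The convex set $A^*(\operatorname{int}K^*)+H$ then misses $0$, and it has interior points by Lemma 3.3a. So some $d\in E^{**}\setminus\{0\}$ is nonpositive on it. This means $d\in L$ and $Ad\in-K$.

Choose $v\in\mathbb B$ with $\langle v,d\rangle>0$. Then $A_v\in\mathcal O$ and $A_vd\in-\operatorname{int}K$. By Lemma 3.3b there is $u\in\operatorname{sk}_mL\subseteq T$ with $A_vu=A_vd$. A positive multiple of $u$ lies in $D$, which contradicts $A_v\in\mathcal O$. □

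**Remark 5.2** The necessity proofs use only linear objectives and objectives of the form (8). These are $C^1$ if $E$ is an inner product space. In that case Theorems 5.1–5.3 remain true when only continuously differentiable objectives are admitted.

**Corollary 5.1** *In the standard setting, (W$_m$), (P$_m$) and (S$_m$) are equivalent to the WMOGCQ, the PMOGCQ and the SMOGCQ, respectively. For given $n$ and $m$, the WMOGCQ and the PMOGCQ coincide at all feasible points of all constraint systems if and only if*

$$m=1,\qquad m\ge n\qquad\text{or}\qquad(n,m)=(3,2).$$

*Proof* By Remark 5.2 and the results recalled in Sect. 2.4, corresponding conditions characterize the same property. In the three listed cases, (6) fails for every $L$, because $r\le n$. In all other cases we have $2\le m<n$ and $n\ge4$. A half-space $L$ then satisfies $\ell=n-1\ge2$ and (6). Now apply Theorem 4.2a. □

**Example 5.1** For $n=4$ and $m=2$, consider $\bar x=0$ and

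$$X=\{x\in\mathbb R^4\mid -x_2\le0,\ \ x_1^4-x_2^2\|x\|^2\le0\}.$$

Here $T=X$ and $L=\{d\mid d_2\ge0\}$. The kernel of any $A\in\mathcal A$ contains some $v\ne0$ with $v_2=0$. If $d_2>0$, the line $d+\mathbb Rv$ meets $X$: at its point with $x_1=0$ if $v_1\ne0$, and at all points of large norm if $v_1=0$. Hence $AT$ is dense in $AL$, and the WMOGCQ holds.

On $X$, the equation $x_2=0$ forces $x_1=0$. So $f(x)=(x_1,x_2)$ satisfies $\bar x\in LITPO(f)$. Its Kuhn–Tucker equation $\lambda_1e_1+\lambda_2e_2-\mu e_2=0$, with the unit vectors $e_1,e_2$, requires $\lambda_1=0$. Thus the PMOGCQ fails.

## 6 Final Remarks

The assumption $\operatorname{int}K\ne\emptyset$ cannot be dropped from Theorem 5.1b. Take $K=\mathbb R_+\times\{0\}$, $X=\{x\in\mathbb R^2\mid x_1^4-x_2^2\le0\}$ and $f(x)=x$. At $\bar x=0$ we have $T=L=\mathbb R^2$ and $H=\{0\}$. The origin is Pareto optimal, but there is no nonzero objective multiplier.

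The facial descriptions of (W$_m$) and (P$_m$) have been proved only for finite-dimensional $E$, and the objective space is finite-dimensional throughout. Formula (1) and Lemma 3.1 rely on the latter assumption. We do not know for which infinite-dimensional objective spaces the weakest constraint qualifications remain independent of the ordering cone.
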